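\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{On Stars as Strong Equilibria in Network Creation Games:\\ A Short Proof for $\alpha\ge 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a network creation game, each of $n$ players buys incident edges at price $\alpha$ and also pays the sum of her distances to the others. Janus and de Keijzer proved a conjecture of Andelman, Feldman and Mansour: for $\alpha\ge2$, a star in which each edge is bought once is a strong equilibrium, whoever buys the edges.

We give a short proof of this theorem that uses only degree sums. A coalition containing the center is ruled out by the calculation showing that stars are socially optimal. A coalition of leaves is ruled out by counting the edges that meet it.

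We also shorten the proof that the diameter-four trees of Janus and de Keijzer are strong equilibria for $\alpha\ge 2n$, and recover their lower bound of $3/2$ on the worst-case strong price of anarchy.
\end{abstract}

\section{Introduction}
When a network is built by its own users, each of them would like to be close to the others and to leave the expense to someone else. The network creation game of Fabrikant et al.~\cite{fabrikant} models this conflict with two parameters, the number $n$ of players and the price $\alpha$ of an edge. For $\alpha\ge2$ a star minimizes the total cost. It is therefore natural to ask whether a star is also a \emph{strong equilibrium}~\cite{aumann}, meaning that no group of players can change its purchases to the strict advantage of every member.

Andelman, Feldman and Mansour~\cite{andelman} showed that it is when all edges are bought by the leaves, and conjectured that the choice of buyers does not matter. The apparent difficulty is that a center who buys edges has something to save, and so may join a coalition. Janus and de Keijzer~\cite{janus} proved the conjecture. We observe that coalitions containing the center are in fact the easier ones to exclude.

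\subsection{Our Contributions}
Our main contribution is a simpler proof of the star theorem \cite[Theorem~2]{janus}, for all $\alpha\ge2$ and every assignment of one buyer to each edge (Theorem~\ref{thm:star}).

The original proof follows the \emph{free-riding function}, the number of edges that other players buy to a given player. One lemma bounds its change at deviating leaves, and another bounds its change outside the coalition. The lemmas are then combined in two cases, according to whether the center deviates. If she does, further estimates are needed on the edges she buys and the edges she receives.

We keep the two cases, but need neither the lemmas nor the estimates for the center. If the center deviates, then every outsider is a leaf, and the degree of a leaf cannot decrease. We can therefore add up one inequality over all players. If the center does not deviate, we count only the edges that meet the coalition. At no point are leaves that buy their edge treated differently from leaves that do not.

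Degree counting also simplifies the proof that the non-star trees of \cite[Theorem~3]{janus} are strong equilibria for $\alpha\ge2n$ (Theorem~\ref{thm:tree}). A bound on the degrees of two adjacent vertices replaces a centroid argument and separate distance estimates for three classes of players.

Section~\ref{sec:related} records what we take from earlier work, and Section~\ref{sec:prelims} fixes notation. The two theorems are proved, independently of each other, in Section~\ref{sec:structure}. Section~\ref{sec:spoa} derives the bound of $3/2$, and Section~\ref{sec:discussion} comments on the hypotheses.

\section{Related Literature}\label{sec:related}
The closest work is \cite{janus}, which contains the only earlier proof of the full star theorem known to us. The degree bound~\eqref{eq:basic} is also the starting point of that proof. The bound comes from \cite{fabrikant}, where its sum over all players shows that stars are optimal for $\alpha\ge2$; our first case reuses that calculation. Our second case is an undirected form of the double counting in \cite{janus}. The idea of counting the edges of a coalition of leaves and breaking the tie by connectivity is used there and, as we recall it, already in \cite{andelman}.

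The trees of Example~\ref{ex:tree} are due to \cite{janus}. So are the reduction in Lemma~\ref{lem:same}, the exclusion of the root from the coalition, and the idea of examining a most distant deviator. Our contribution to Theorem~\ref{thm:tree} is the local estimate that finishes the proof.

Coalitional stability has also been studied when disconnection carries a finite penalty~\cite{brandes}, and when both endpoints must pay for an edge~\cite{friedrich}. No result of any of these papers is assumed below.

\section{Preliminaries}\label{sec:prelims}
The players are $[n]=\{1,\dots,n\}$, with $n\ge3$. A strategy of player $i$ is a set $s_i\subseteq[n]\setminus\{i\}$ of players to whom she buys an edge. A profile $s$ forms the undirected graph $G(s)$ with edges $\{i,j\}$ for $j\in s_i$. The cost of $i$ is
\[
c_i(s)=\alpha|s_i|+c_i^d(s),\qquad\text{where}\quad c_i^d(s)=\sum_{j}d_{G(s)}(i,j).
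\]
It is infinite if $G(s)$ is disconnected. A profile is \emph{rational} if no edge is bought by both of its endpoints.

\begin{definition}
A \emph{profitable deviation} from $s$ consists of a nonempty coalition $K\subseteq[n]$ and a profile $s'$ such that $s'_i=s_i$ for $i\notin K$ and $c_i(s')<c_i(s)$ for $i\in K$. A profile with no profitable deviation is a \emph{strong equilibrium}.
\end{definition}

Given a profitable deviation, write $G=G(s)$ and $G'=G(s')$, with degrees $\deg$ and $\deg'$, and put
\[
\delta_i=|s'_i|-|s_i|.
\]
The members of $K$ have finite cost under $s'$, so $G'$ is connected.

Non-neighbors are at distance at least $2$. Hence, for every profile $t$,
\begin{equation}\label{eq:basic}
c_i^d(t)\ge 2(n-1)-\deg_{G(t)}(i),
\end{equation}
with equality if all players are within distance $2$ of $i$.

\section{Structural Properties of Strong Equilibria}\label{sec:structure}
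We begin with the main theorem.

\begin{theorem}[\cite{janus}]\label{thm:star}
For $\alpha\ge2$, every rational profile $s$ that forms a star is a strong equilibrium.
\end{theorem}

Informally, a player in a star can gain only if her degree increases by more than her spending does. But an edge supplies just two units of degree, and it costs at least two.

\begin{proof}
Suppose that $(K,s')$ is a profitable deviation. Since \eqref{eq:basic} is an equality in the star,
\begin{equation}\label{eq:gain}
\deg'(i)-\deg(i)>\alpha\delta_i\qquad\text{for all } i\in K.
\end{equation}

\emph{Suppose that the center is in $K$.} Every $i\notin K$ is a leaf of $G$ with $\delta_i=0$ and $\deg'(i)\ge1$, so she satisfies \eqref{eq:gain} with $\ge$ in place of $>$. The connected graph $G'$ has $n-1+m$ edges for some $m\ge0$, and $\sum_i\delta_i\ge m$ because $s$ makes exactly $n-1$ purchases. Summing over all players gives
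\[
2m>\alpha\sum_{i\in[n]}\delta_i\ge 2m,
\]
a contradiction.

\emph{Suppose that the center is not in $K$.} Exactly $|K|$ edges of $G$ meet $K$, each bought once. Only members of $K$ change their purchases, so at most $|K|+\sum_{i\in K}\delta_i$ edges of $G'$ meet $K$. By connectivity, one of these edges has an endpoint outside $K$. Thus
\[
\sum_{i\in K}\deg'(i)<2\sum_{i\in K}(1+\delta_i).
\]
Some $i\in K$ therefore has $\deg'(i)<2+2\delta_i$, and by integrality $0\le\deg'(i)-1\le2\delta_i$. In particular $\delta_i\ge0$, so $\deg'(i)-\deg(i)\le 2\delta_i\le\alpha\delta_i$. This contradicts~\eqref{eq:gain}.
\end{proof}

We turn to strong equilibria that are not stars.

\begin{example}[\cite{janus}]\label{ex:tree}
Let $A\ge2$ and $k\ge1$ be integers, and let $n=Ak+2$. There are $A$ \emph{hubs}: a root $R$ and a set $M$ of $A-1$ other players. Under the profile $s^*$, each member of $M$ buys an edge to $R$ and edges to $k-1$ leaves of her own. These leaves together form the set $L_1$. The root buys edges to the remaining $k+1$ players, who form the set $L_2$. Only hubs buy edges. The graph $G(s^*)$ is a tree, of diameter four if $A\ge3$ and $k\ge2$.
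\end{example}

\begin{theorem}[\cite{janus}, stated there for $A\ge4$]\label{thm:tree}
For $\alpha\ge2n$, the profile $s^*$ of Example~\ref{ex:tree} is a strong equilibrium.
\end{theorem}

Suppose that $(K,s')$ is a profitable deviation from $s^*$. We first show that the deviation merely redirects edges, and then that a deepest deviating hub gains nothing from it.

\begin{lemma}\label{lem:same}
Every player has $\delta_i=0$, and $G'$ is a tree.
\end{lemma}

\begin{proof}
Let $B=\{i:\delta_i>0\}\subseteq K$, and suppose that $B\neq\emptyset$. A distance cost is never below $n-1$. A player outside $L_1$ is within distance $3$ of everyone in $G$, so she can save at most $2(n-1)<\alpha$ in distance. A player in $L_1$ can similarly save at most $3(n-1)<2\alpha$. Hence $B\subseteq L_1$, and each member of $B$ buys exactly one edge under $s'$.

Some $i\in B$ receives at most one of these $|B|$ edges. All other buyers are hubs, so $\deg'(i)\le A+2$. In $G$, player $i$ is within distance $3$ of the $A$ hubs and within distance $4$ of everyone. By~\eqref{eq:basic}, her saving in distance is at most
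\[
\bigl(4(n-1)-A\bigr)-\bigl(2(n-1)-A-2\bigr)=2n\le\alpha,
\]
so she does not gain. This contradiction shows that all $\delta_i\le0$. As $s^*$ makes only $n-1$ purchases and $G'$ is connected, both assertions follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
By Lemma~\ref{lem:same}, only hubs buy edges under $s'$, and all degrees in $G'$ are at most
\[
(k+1)+(A-1)=A+k=\deg(R).
\]
Since \eqref{eq:basic} is an equality for $R$ in $G$, she cannot gain, and so $R\notin K$. As $s'\ne s^*$, the coalition must meet $M$.

Root $G'$ at $R$. Let $i$ be a deepest member of $K\cap M$, and let $p$ be her parent. The members of $M\setminus K$ are still adjacent to $R$, so no hub lies below $i$. Every edge is bought by a hub. Hence the children of $i$ are leaves of $G'$, and $i$ buys the edges to them. The players at distance $2$ from $i$ are thus exactly the other neighbors of $p$. Counting the players at distances $1$ and $2$ in each graph gives
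\begin{align*}
c_i^d(s')&\ge3(n-1)-2\deg'(i)-(\deg'(p)-1),\\
c_i^d(s^*)&=3(n-1)-2k-(A+k-1).
\end{align*}
Since $\delta_i=0$, player $i$ can gain only if
\begin{equation}\label{eq:local}
2\deg'(i)+\deg'(p)>3k+A.
\end{equation}
If $i$ buys the edge to $p$, then $\deg'(i)=k$ and $\deg'(p)\le A+k$, so \eqref{eq:local} fails. Otherwise $\deg'(i)=k+1$ and $p$ buys that edge. Then $p\in M$, because $R$ still buys edges only to $L_2$. Player $p$ buys $k$ edges and receives edges only from hubs other than $p$ and $i$. So $\deg'(p)\le k+A-2$, and \eqref{eq:local} fails again. This contradicts $i\in K$.
\end{proof}

\section{A Bound on the Strong Price of Anarchy}\label{sec:spoa}
The \emph{social cost} of a profile $s$ is $\sum_i c_i(s)$. The \emph{strong price of anarchy} of a game is the largest social cost of a strong equilibrium, divided by the smallest social cost of any profile.

\begin{corollary}[\cite{janus}]
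The supremum of the strong price of anarchy over all $n$ and all $\alpha\ge2$ is at least $3/2$.
\end{corollary}

\begin{proof}
In Example~\ref{ex:tree}, take $\alpha=2n$ and let $A=k\to\infty$. Members of $L_1$ attached to different hubs are at distance $4$, and they form $(k-2)(k-1)^3=(1-o(1))n^2$ ordered pairs. The edges cost $2n(n-1)$ in total. So the strong equilibrium $s^*$ has social cost at least $(6-o(1))n^2$, whereas a rational star has social cost $2n(n-1)+2(n-1)^2\le4n^2$.
\end{proof}

\section{Discussion}\label{sec:discussion}
For $n\ge4$, the threshold in Theorem~\ref{thm:star} cannot be lowered (cf.\ \cite[Lemma~1]{janus}). Three leaves can form a triangle by buying one edge each, and each of them then saves $2$ in distance.

The two cases of its proof use strict improvement differently. In the first, it would suffice that one member gains and no member loses. The second uses that every member gains, and this is unavoidable. Take a star whose edges are all bought by the leaves, fix a leaf $b$, and let every other leaf redirect her edge to $b$. The result is a star centered at $b$, in which $b$ is strictly better off and every other former leaf has the same cost as before.

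\end{document}
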